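\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\risk}{\mathcal{R}_{0-1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Rad}{Rad}

\title{Agnostic Learnability of Halfspaces via One Smooth Direction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
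Efficient learners that come close to the best zero-one risk $\opt$ of a halfspace have so far needed the features to be regular in all directions. Under a soft-margin condition, which concerns only the best halfspace, the known guarantee is about $\sqrt{\opt}$. We show that smoothness in a single unknown direction is enough for risk $\opt^{1-o(1)}$ in polynomial time, provided that the best halfspace uses this direction and has a light-tailed score. The features are otherwise arbitrary. The algorithm is a perceptron that weights its mistakes at many scales. When the smooth feature is known, it applies to any convex class of bounded decision boundaries with a least-squares oracle, and its approximation ratio is
\[
\Theta\left(\exp\Bigl(\sqrt{2\ln(1+U)\ln(1/\opt)}\Bigr)\Big/\sqrt{\ln(1/\opt)}\right),
\]
where $U$ bounds the local variation of the density. We prove that this ratio is optimal, up to a constant factor, among all learners that access the class through polynomially many convex minimizations. If the density is only bounded from above, no such learner improves on $\sqrt{\opt}$. Finally, we obtain risk $\opt^{1-o(1)}$ for learning a linear ranking from pairwise comparisons, with an assumption only on the one-dimensional law of the best score.
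\end{abstract}

\section{Introduction}

We study agnostic learning of halfspaces. A learner receives independent samples from a distribution $P$ on $\R^d\times\{-1,+1\}$, and must predict almost as well as a halfspace $\sign\ip{\bar u}{x}$ whose zero-one risk is $\opt$. Nothing is assumed about where this halfspace errs. With no assumption on the features either, the problem is hard under average-case complexity assumptions \citep{daniely}.

Two kinds of assumptions have been used to analyze convex methods. \citet{frei} assume light tails and a \emph{soft margin}, $\Pr(|\ip{\bar u}{x}|\le\gamma)=O(\gamma)$, and show that logistic regression attains risk $\widetilde O(\sqrt\opt)$. \citet{ji} prove that this rate is tight for logistic regression. They also show that adding a perceptron phase gives $\widetilde O(\opt)$ on \emph{well-behaved} distributions, where every two-dimensional projection has a density that is bounded above, and bounded below near the origin. The second assumption is much stronger than the first: a single binary feature violates it.

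So how much regularity is needed to go below $\sqrt\opt$, and how far can convex optimization go once we have it? Our results are as follows.

\paragraph{An $\opt^{1-o(1)}$ upper bound from one smooth direction.}
Suppose that along lines parallel to some vector $v$, the conditional density of $x$ changes by at most a factor $U$ over bounded distances. An example is $x=x_0+\xi v$, where $x_0$ has an \emph{arbitrary} distribution and $\xi$ is an independent Laplace variable. Suppose also that $\ip{\bar u}{v}=1$ and that the single random variable $\ip{\bar u}{x}$ is sub-exponential. In Section~\ref{sec:ub} we find, in polynomial time and without knowing $v$, a halfspace with risk
\[
\opt\cdot\exp\bigl(O(\sqrt{\ln(1/\opt)})\bigr)+\epsilon .
\]
In other directions the features may be discrete, degenerate or heavy-tailed. To our knowledge, nothing better than $\widetilde O(\sqrt\opt)$ was known here. Logistic regression and the two-phase method of \citet{ji} both have risk $\Omega(\sqrt\opt)$ on some such distributions (Proposition~\ref{prop:log}).

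\paragraph{A matching lower bound for any convex phases.}
If the smooth feature $q$ is known, the same algorithm learns rules $\sign(q-g(z))$ for $g$ in any bounded convex class, using only least-squares regression over the class. Given $\opt\le\kappa$, its risk is $O(\kappa\,\Gamma_U(\kappa))$, where
\begin{equation}\label{eq:gamma}
\Gamma_U(\kappa):=\frac{\exp\bigl(\sqrt{2\ln(1+U)\ln(1/\kappa)}\bigr)}{\sqrt{\ln(1/\kappa)}} .
\end{equation}
Section~\ref{sec:lb} shows that this is optimal, including the constant in the exponent and the denominator. The lower bound allows superpolynomially many adaptively chosen convex objectives and an arbitrary output classifier. It rises to $\Omega(\sqrt\kappa)$ if the density is only bounded above. In this model, therefore, the soft-margin rate of logistic regression cannot be improved by further convex phases. These are oracle lower bounds, and they do not exclude better algorithms for explicitly given halfspaces.

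\paragraph{An $\opt^{1-o(1)}$ upper bound for pairwise comparisons.}
When each example compares two independent items, no smooth direction is needed. Section~\ref{sec:rank} gives risk $\opt^{1-o(1)}+\epsilon$ for every item distribution under which the best linear score has a density bounded above and below on an interval.

\subsection{Related work}

Risk $O(\opt)$ is achievable for isotropic log-concave marginals by localization \citep{abl}, and for well-behaved marginals by nonconvex SGD \citep{dktz20}. Recently, $\widetilde O(\opt)$ was obtained for general halfspaces under log-concave marginals \citep{dkm}, and on the hypercube \citep{dim}. The latter algorithm is improper and covers a wider family of distributions, defined by tail bounds in every direction and anti-concentration on subspaces. None of these results allows arbitrary features outside one direction. \citet{block} analyze the online perceptron with corrupted labels when every one-dimensional projection has bounded density.

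The use of one continuously distributed regressor is classical in econometrics, where it serves to identify binary choice models \citep{manski,lewbel}. That literature assumes a correctly specified model. In corruption-robust contextual search \citep{pps}, the contexts are arbitrary, but the learner chooses the threshold.

Our algorithm starts from the perceptron phase of \citet{ji} and the potential argument of \citet{novikoff}. Reweighting examples by their current margin, in order to separate the current predictor from the target, is an idea from learning with Massart noise \citep{ckmy,dktz24,ckst}. What is new is the weight function and its analysis under adversarial noise. Lower bounds in which a few distant points cancel many nearby ones appear in \citet{ls}, \citet{blss} and \citet{dls}. We repeat this cancellation across many scales, in an oracle model in the spirit of \citet{hk}. The inequalities of Section~\ref{sec:rank} are in the spirit of \citet{dg}.

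\subsection{Notation}

Let $\sign(0)=1$, $r_+=\max\{r,0\}$ and $\clip(r)=\max\{-1,\min\{1,r\}\}$. For a real-valued score $f$, let $\risk(f)=\Pr(y\ne\sign f(x))$. We write $\bar f$ for the score that we compete with, which need not be optimal, and set
\[
t=\bar f(x),\qquad \opt=\risk(\bar f),\qquad L=\E\bigl[(1+|t|)\,\one\{y\ne\sign t\}\bigr].
\]
Thus $L$ is $\opt$ plus the perceptron risk of $\bar f$. If $t$ is sub-exponential, truncation gives $L\le C\cdot\opt\ln(1/\opt)$ for $\opt\le1/e$, where $C$ depends on the tail parameters \citep[Lemma A.2]{ji}.

For $U\ge1$, a density $p$ is \emph{$U$-regular} on an interval if $p(a)\le Up(b)$ for all $a,b$ in the interval with $|a-b|\le2$. Constants in $O,\Omega,\Theta$ depend only on $U$. The Rademacher complexity of a class $\cH$ is $\Rad_n(\cH)=\E\sup_{h\in\cH}|\frac1n\sum_i\varepsilon_ih(x_i)|$, with independent uniform signs $\varepsilon_i$. The standard facts that we use about it are listed in Appendix~\ref{app:tech}.

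\section{An $\Omega(\opt\cdot\Gamma_U(\opt))$ lower bound for convex optimization}\label{sec:lb}

In the \emph{threshold model}, an input is a pair $x=(q,z)$ with $q\in\R$ and $z$ in some set $Z$. There is a convex class $\cG$ of functions $Z\to[-1,1]$, and we compete with $\bar f(x)=q-\bar g(z)$ for some $\bar g\in\cG$. We say that $\cG$ has \emph{complexity} $d\ge1$ if $\Rad_n(\cG)\le\sqrt{d/n}$ for all $n$.

\begin{assumption}\label{as:q}
Given $z$, the law of $q$ has a $U$-regular density on $(-2,2)$.
\end{assumption}

A \emph{convex learner} accesses $\cG$ through an oracle. It submits a real-valued convex functional of $g$, which may depend in any way on the sample and on earlier answers, and it receives an exact minimizer over $\cG$. It may be randomized, it has unlimited computation, and it may output any classifier.

\begin{theorem}\label{thm:lb}
Fix $U\ge1$. Let $\kappa$ be sufficiently small, and let $k$ be an integer with $2^k\ge C/\kappa$ for a large constant $C$. Consider any convex learner that uses at most $2^k/10$ samples and at most $2^k/10$ oracle calls. In each case below there are a class of complexity $O(k^2)$, an oracle for it, and a distribution with $\opt\le\kappa$, such that the stated bound holds with probability at least $0.9$.
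\begin{enumerate}
\item Assumption~\ref{as:q} holds, and the learner's risk is $\Omega(\kappa\,\Gamma_U(\kappa))$.
\item The density of $q$ given $z$ is at most $1$, and the learner's risk is $\Omega(\sqrt\kappa)$.
\end{enumerate}
\end{theorem}

In the second case, every score $q-g(z)$ satisfies the soft-margin condition.

\subsection{Proof of Theorem~\ref{thm:lb}}

We first construct a random threshold that predicts the label well, although it has mean zero given everything the learner observes.

\begin{lemma}\label{lem:triple}
For all small $\kappa$ there is a random triple $(q,g,y)$, with $g$ taking finitely many values in $[-\frac12,\frac12]$, such that
\[
\E[g\mid q,y]=0,\qquad \Pr(y\ne\sign(q-g))\le\kappa,
\]
the density of $q$ given $g$ is $U$-regular on $(-2,2)$, and every predictor of $y$ from $q$ alone has risk $\Omega(\kappa\,\Gamma_U(\kappa))$. If the density is instead required only to be at most $1$, this risk can be made $\Omega(\sqrt\kappa)$.
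\end{lemma}

\begin{proof}
Let $b=1+U$, and fix an integer $J\ge1$. Define $s_{-1}=0$ and
\[
s_j=\tfrac12\,b^{-(J-j)(J-j+1)/2}\quad(0\le j\le J),\qquad
a_j=Ub^{-j-1}\quad(0\le j<J),\qquad a_J=b^{-J}.
\]
Then $\sum_{i\ge j}a_i=b^{-j}$. For $j<J$ we have $s_j/s_{j+1}=b^{-(J-j)}$ and $a_j=U\sum_{i>j}a_i$.

Let $q\in(-2,2)$ and $g\in\{\pm s_0,\dots,\pm s_J\}$. For each of the values $g=\pm s_j$, the joint density is
\[
\frac{Ua_j}{Ws_j}\quad\text{if }|q|<s_{j-1},\qquad\qquad \frac{a_j}{Ws_j}\quad\text{otherwise}.
\]
The normalizing constant satisfies $4/s_0\le W\le8U/s_0$, and the conditional densities are $U$-regular. For $q\in(s_{j-1},s_j)$ with $0\le j<J$, set
\[
y=-1\quad\text{if and only if}\quad g=s_j\ \text{ or }\ g\le-s_{j+1}.
\]
For $q>s_{J-1}$ set $y=1$. Extend to negative $q$ by $y(-q,-g)=-y(q,g)$.

By symmetry, $\E[g\mid q]=0$. For $q\in(s_{j-1},s_j)$ with $j<J$, the quantity $\E[g\one\{y=-1\}\mid q]$ is proportional to $a_j-U\sum_{i>j}a_i=0$. Hence $\E[g\mid q,y]=0$.

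On the same interval, $y\ne\sign(q-g)$ exactly when $|g|\ge s_{j+1}$. This contributes probability at most
\[
\frac{2Us_j}{W}\sum_{i>j}\frac{a_i}{s_i}\le\frac{2U}{W}\cdot\frac{s_j}{s_{j+1}}\,b^{-j-1}\le\frac{2b^{-J}}W .
\]
For $q>s_{J-1}$, an error requires $q<g=s_J$, which contributes at most $b^{-J}/W$. Counting both signs of $q$, the risk of $\sign(q-g)$ is at most $\kappa_J:=(4J+2)b^{-J}/W$. On the other hand, for $|q|<s_0$ the values $g=\pm s_0$ give opposite labels. So any predictor based on $q$ has risk at least
\[
\frac{2a_0}{W}\ge\frac1W=\kappa_J\cdot\frac{b^J}{4J+2}.
\]

Given $\kappa$, take the largest $J$ with $\kappa_J\ge\kappa$. Use the triple above with probability $\kappa/\kappa_J$. Otherwise take $g=0$, $q$ uniform on $(-2,2)$ and $y=\sign q$. This multiplies both bounds by $\kappa/\kappa_J$ and preserves the other properties. Since $\kappa_{J+1}<\kappa\le\kappa_J$, we have $\ln(1/\kappa)=\frac12J^2\ln b+O(J)$. Hence $\sqrt{2\ln b\,\ln(1/\kappa)}=J\ln b+O(1)$, and $\Gamma_U(\kappa)=\Theta(b^J/J)$, as required.

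For the last claim, let $\gamma=\sqrt\kappa/2$. Let $g$ be symmetric on $\{\pm\gamma,\pm\frac12\}$, with $\Pr(|g|=\frac12)=2\gamma\Pr(|g|=\gamma)$. Independently, let $q$ have density $1$ on $(-\gamma,\gamma)$, with its remaining mass uniform on $\{1<|q|<2\}$. If $|q|<\gamma$, set $y=-1$ exactly when $g\in\{\gamma,-\frac12\}$. Otherwise set $y=\sign q$. Then $\E[g\mid q,y]=0$, the risk of $\sign(q-g)$ is at most $4\gamma^2=\kappa$, and any predictor based on $q$ has risk at least $\gamma$.
\end{proof}

We now hide this threshold in a class. Let $Z$ be the field with $N=4^k$ elements. Call the functions $z\mapsto(-1)^{\mathrm{Tr}\,p(z)}$ \emph{decoys}, where $p$ ranges over polynomials of degree less than $2k$ and $\mathrm{Tr}$ is the trace to the two-element field. The set of decoys is closed under negation, and a uniformly random $p$ gives $2k$-wise independent uniform signs. Let $\cG_0\subset\R^Z$ be the convex hull of the decoys.

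Apply Lemma~\ref{lem:triple} with $\kappa/2$, and draw the values $\bar g(z)$ independently from the law of $g$. Let $\cG$ be the convex hull of $\cG_0$ and $\bar g$. It has at most $N^{2k}+1$ vertices, so its complexity is $O(k^2)$. To generate an example, draw $z$ uniformly, and then draw $(q,y)$ from its conditional law given $g=\bar g(z)$.

With probability at least $0.99$, the sampled points $z$ are distinct. Condition on such a sample and on the learner's random bits. The values $\bar g(z)$ remain independent and bounded by $\frac12$. They also still have mean zero, because $\E[g\mid q,y]=0$.

Run the learner with a fixed oracle for $\cG_0$. Its transcript is determined by what we conditioned on. Consider one submitted functional, with answer $\hat g$. By optimality, the functional has a subgradient $c\in\R^Z$ at $\hat g$ such that
\[
\ip c{\hat g}=\min_{g'\in\cG_0}\ip c{g'}=-\mu,\qquad\text{where }\mu:=\max_{g'\in\cG_0}|\ip c{g'}|.
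\]
If $\ip c{\bar g}\ge-\mu$, then $\hat g$ is also a minimizer over $\cG$. The vector $2\bar g$ is a conditional expectation of a vector $\varepsilon$ of independent uniform signs. Jensen's inequality and $2k$-wise independence therefore give
\[
\E\ip c{\bar g}^{2k}\le4^{-k}\,\E\ip c\varepsilon^{2k}\le4^{-k}\mu^{2k}.
\]
So $\Pr(\ip c{\bar g}<-\mu)\le4^{-k}$. Let the oracle for $\cG$ return the answer for $\cG_0$ whenever that answer is valid. By a union bound, the two runs have the same output with probability at least $0.99$.

The output of the run on $\cG_0$ is independent of $\bar g$ at unsampled points. Its conditional risks at these points are independent variables in $[0,1]$, each with mean at least the bound in Lemma~\ref{lem:triple}. That bound exceeds $2\kappa$ for small $\kappa$. Since $N\ge C^2/\kappa^2$, Hoeffding's inequality shows that the output has risk at least half of that bound, with probability at least $0.99$. It also shows that $\opt\le\kappa$ with probability at least $0.99$ over $\bar g$. Averaging gives a fixed $\bar g$ with the stated properties. \qed

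\subsection{A $\sqrt\opt$ lower bound for the two-phase method}

The next example satisfies the assumption of Theorem~\ref{thm:main} below, with $v=(1,0)$ and $U=e^2$.

\begin{proposition}\label{prop:log}
For all small $\gamma$ there is a distribution of $((q,z),y)\in\R^2\times\{\pm1\}$, with $q$ standard Laplace and independent of $z\in[-1,1]$, on which $\bar u=(1,-1)$ has $L=\Theta(\gamma^2)$ and the following holds. Any minimizer of the logistic risk, and any minimizer of the perceptron risk $\E(-y\ip wx)_+$ over $\{w_1\ge1\}$, has $w_2=0$ and zero-one risk $\Omega(\gamma)$.
\end{proposition}

\begin{proof}
Let $z$ be symmetric. With probability $\pi$ take $|z|=1$ and $y=\sign(q+z)$. Otherwise take $|z|=\gamma$ and $y=\sign(q-z)$. Choose $\pi=\Theta(\gamma^2)$ so that
\[
\E[yz]=\pi(1-e^{-1})-(1-\pi)\gamma(1-e^{-\gamma})=0.
\]
Both losses satisfy $\ell(yf)=\frac12(\ell(f)+\ell(-f))-\frac12yf$, so both risks are even in $w_2$. Their minimizers have $w_2=0$, by strict convexity for the logistic loss, and by uniqueness of the median of $q$ for the perceptron loss. Every $w$ with $w_2=0$ has risk $\Omega(\gamma)$ from the examples with $|q|<|z|=\gamma$.
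\end{proof}

\section{A matching upper bound with one smooth direction}\label{sec:ub}

For halfspaces we make one assumption on the features.

\begin{assumption}\label{as:v}
There is a nonzero $v\in\R^d$ with the following property. Given the line $x+\R v$, the position of $x$ on this line, measured in multiples of $v$, has a $U$-regular density on $\R$.
\end{assumption}

Regularity is preserved under mixtures. So the assumption holds for $x=x_0+\xi v$ whenever $\xi$ is independent of $x_0$ and has a $U$-regular density, such as a Laplace, logistic or Student density. Appending a constant coordinate preserves the assumption, so affine halfspaces are covered too.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:v} holds. Let $\bar f(x)=\ip{\bar u}x$, where $\ip{\bar u}v=1$ and $\E t^2\le B^2$ for some $B\ge1$. There is an algorithm that is given $U$, $B$ and $\kappa\in(0,1/e)$ with $L\le\kappa$, but not $v$. It uses $\mathrm{poly}(d,B,1/\kappa)$ samples and arithmetic operations, and with probability at least $0.9$ it outputs a halfspace with risk $O(\kappa\,\Gamma_U(\kappa))$.
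\end{theorem}

\begin{theorem}\label{thm:class}
In the threshold model, suppose that Assumption~\ref{as:q} holds and that $\cG$ has complexity $d$. Given $U$, $d$ and $\kappa\in(0,1/e)$ with $\opt\le\kappa$, there is an algorithm that uses $d\cdot\mathrm{poly}(1/\kappa)$ samples and $O(\kappa^{-4})$ least-squares fits over $\cG$. With probability at least $0.9$, it outputs $g\in\cG$ such that $\sign(q-g(z))$ has risk $O(\kappa\,\Gamma_U(\kappa))$.
\end{theorem}

Theorem~\ref{thm:class} matches Theorem~\ref{thm:lb}. If the noise level is unknown, one can try all powers of two for $\kappa$ down to a target accuracy, and select on a fresh sample. Repetition boosts the confidence in the same way. In the proofs we assume that $\kappa$ is a power of two and is smaller than a constant depending on $U$. This affects only the hidden constants.

\paragraph{The weights.}
Fix $\beta\ge\ln2$. In this section $\beta=\ln(1+U)$. For $0<r\le1$, define
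\begin{gather*}
\varphi(r)=\sqrt{2\beta\ln(1/r)+16\beta^2},\qquad
\omega(r)=e^{-\varphi(r)},\qquad
\psi_0(r)=\frac{\omega(r)}r,\\
\Phi(r)=\int_0^r\psi_0=\frac{(\varphi(r)+1)\,\omega(r)}\beta .
\end{gather*}
We have $\varphi\ge4\beta$ and
\begin{equation}\label{eq:slow}
\frac{d\ln\omega}{d\ln r}=\frac\beta{\varphi(r)}\in\Bigl(0,\frac14\Bigr],
\end{equation}
so $\omega$ increases and $\psi_0$ decreases. A mistake at normalized distance $r$ from the current boundary receives the weight
\[
\psi(r)=\min\{1,r_+/\kappa^2\}\cdot\psi_0(\max\{r,\kappa\}),\qquad -1\le r\le1 .
\]
This function vanishes for $r\le0$, is at most $1/\kappa$, is $\kappa^{-3}$-Lipschitz, and satisfies $r\psi(r)\le1$. Put $\Lambda=\Phi(\kappa)$ and $\theta=\kappa e^{\varphi(\kappa)/2}$. Then $\kappa\le\theta\le1$, and
\begin{equation}\label{eq:Lambda}
1/\Lambda=\Theta(\Gamma_U(\kappa)),\qquad\theta=O(\kappa/\Lambda).
\end{equation}

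To see why such weights help, consider a line on which the current boundary is at distance $a$ from the true one. With constant weights, the pull toward the target is only of order $a^2$, which leads to the rate $\sqrt\opt$. With weights concentrated in a narrow band, very little noise can reverse the pull. Our weights lie between these extremes: the total weight within distance $a$ is at least $1+U$ times the weight within a distance of order $a\,\omega(a)$. The adversary can then be given all of the smaller neighborhood for free.

\paragraph{The algorithm.}
Let $\cF$ be a convex class of scores containing $\bar f$, and let $\cH$ be a class of $[-1,1]$-valued \emph{normalized scores}. Draw $n$ examples, and let $f_0\in\cF$ minimize $\sum_if(x_i)^2$. For $k=0,\dots,T-1$:
\begin{enumerate}
\item Choose $h_k\in\cH$ with $h_k(x_i)f_k(x_i)\ge0$ for all $i$. The rule depends on the application.
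\item Let $c_i=y_i\,\psi(-y_ih_k(x_i))$, and let $f_{k+1}\in\cF$ minimize $\sum_i\bigl(f(x_i)-f_k(x_i)-\eta c_i\bigr)^2$.
\end{enumerate}
Return the iterate with the smallest risk on a fresh sample, large enough to estimate all their risks within $\kappa$ with probability $0.99$. We measure the pull toward the target by
\[
G(h)=\E\bigl[y\,t\,\psi(-yh(x))\bigr].
\]

\begin{lemma}\label{lem:perceptron}
Suppose that $\E t^2\le B^2$ with $B\ge1$, and that $\Rad_n(\cH)=O(\sqrt{d/n})$. Take $\eta=\kappa^3$, $T=\lceil100B^2\kappa^{-4}\rceil$ and $n=\lceil dB^4\kappa^{-12}\rceil$. With probability at least $0.98$, whatever rule is used in step 1, some $k<T$ has $G(h_k)=O(\kappa)$.
\end{lemma}

The proof is in Appendix~\ref{app:tech}. Next we remove the labels from the analysis. For $M\ge1$, define
\[
H(h,t)=|t|\,\psi(|h|)\,\one\{ht<0\}-\bigl(|t|\,\psi(|h|)-M(1+|t|)\bigr)_+ .
\]

\begin{lemma}\label{lem:labels}
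Every $[-1,1]$-valued $h$ satisfies $\E H(h(x),t)\le G(h)+ML$.
\end{lemma}

\begin{proof}
Let $A=|t|\psi(|h|)$ and $K=M(1+|t|)$. Checking the signs of $h$, $t$ and $y$ gives
\[
yt\,\psi(-yh)=A\,\one\{ht<0\}-A\,\one\{y\ne\sign t\}.
\]
Now use $A\,\one\{y\ne\sign t\}\le(A-K)_++K\,\one\{y\ne\sign t\}$ and take expectations.
\end{proof}

The key lemma says that $H$ controls the disagreement with the target on each line separately. This is why the distribution across lines can be arbitrary.

\begin{lemma}\label{lem:line}
Let $\beta=\ln(1+U)$, $M=100$, $a\in\R$ and $s\ge1$. Suppose that the law of a real random variable $t$ has a $U$-regular density on $(\min\{0,a\}-1,\max\{0,a\}+1)$. Let $h=\clip(s(t-a))$. Then $\E H(h,t)\ge0$, and
\[
\Pr(ht<0)\le O(s/\Lambda)\cdot\E H(h,t)+U\theta .
\]
\end{lemma}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:class}}

Write $D(f)=\Pr(\sign f(x)\ne\sign t)$, so that $|\risk(f)-D(f)|\le\opt\le\kappa$. By \eqref{eq:Lambda}, it suffices to find an iterate with $D(f_k)=O(\kappa/\Lambda)$.

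We start with Theorem~\ref{thm:class}. Truncate $q$ to $[-2,2]$, which changes no prediction. Then $|t|\le3$ and $L\le4\kappa$. Take $\cF=\{q-g(z):g\in\cG\}$ and $h_k=\clip(f_k)$. By contraction, $\Rad_n(\cH)=O(\sqrt{d/n})$. Lemmas~\ref{lem:perceptron} and~\ref{lem:labels} give an iterate $f_k=q-g_k(z)$ with $\E H(h_k,t)\le O(\kappa)$. Given $z$, Lemma~\ref{lem:line} applies with $s=1$ and $a=g_k(z)-\bar g(z)$. Averaging over $z$ gives $D(f_k)=O(\kappa/\Lambda)$.

For Theorem~\ref{thm:main}, let $\cF$ consist of all linear functions, so that step 2 is ordinary least squares. Let $\cH$ consist of all nondecreasing $[-1,1]$-valued functions of a linear function. Up to an affine change, these are averages of indicators of halfspaces, so $\Rad_n(\cH)=O(\sqrt{d/n})$.

Since $v$ is unknown, we must estimate the slope of $f_k$ along $v$. The next lemma, proved in Appendix~\ref{app:scale}, shows that a quantile of $|f_k|$ does this. Let $m=\Pr(|t|\le1)$, which is positive.

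\begin{lemma}\label{lem:scale}
Under the assumptions of Theorem~\ref{thm:main}, $\Pr(|t|\le\gamma)\le U\gamma m$ for $0\le\gamma\le1$. Moreover, if $f(x)=\ip wx$ has $D(f)\le m/(4U)$, then $\ip wv>0$, and for $0\le\gamma\le1$,
\[
\frac{\gamma m}{4U}\le\Pr\bigl(|f(x)|\le\gamma\ip wv\bigr)\le2U^2\gamma m .
\]
\end{lemma}

For a parameter $\lambda$, use the following rule in step 1. If the empirical risk of $f_k$ is at least $\lambda$, take $h_k=\sign f_k$. Otherwise take $h_k=\clip(f_k/\gamma_k)$, where $\gamma_k$ is the smallest number such that $|f_k|\le\gamma_k$ on at least a $\lambda$ fraction of the sample. (If $\gamma_k=0$, use $\sign f_k$.) Run the algorithm for $\lambda=0$ and for every power of two $\lambda\in[\kappa,1]$, and select among all the iterates.

With probability at least $0.99$, the empirical risks of all halfspaces and the empirical probabilities of all slabs are within $\kappa$ of their true values. By Lemmas~\ref{lem:perceptron} and~\ref{lem:labels}, every run has an iterate with $\E H(h_k,t)\le O(\kappa)$. We consider this iterate in a suitable run, and write $D=D(f_k)$. When $h_k=\sign f_k$, the second term of $H$ vanishes, so for every $\gamma>0$,
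\begin{equation}\label{eq:plain}
\E H(h_k,t)\ge\psi(1)\,\gamma\,\bigl(D-\Pr(|t|\le\gamma)\bigr).
\end{equation}

If $m\le96U\kappa$, use the run with $\lambda=0$. Then \eqref{eq:plain} with $\gamma=1$ gives $D=O(\kappa)$. Otherwise use a run with $m/(24U)\le\lambda\le m/(12U)$, so that $\lambda\ge4\kappa$. There are two cases.
\begin{enumerate}
\item \emph{The empirical risk is at least $\lambda$.} Then $D\ge\lambda-2\kappa\ge m/(48U)$. For $\gamma=1/(96U^2)$, Lemma~\ref{lem:scale} gives $\Pr(|t|\le\gamma)\le D/2$. So \eqref{eq:plain} gives $D=O(\kappa)$.

\item \emph{The empirical risk is less than $\lambda$.} Then $D\le\lambda+2\kappa\le m/(4U)$, so Lemma~\ref{lem:scale} applies to $f_k=\ip w\cdot$. Its lower bound with $\gamma=1$ is at least $3\lambda$, and hence $\gamma_k\le\ip wv$. Its upper bound gives
\[
\lambda/2\le\Pr(|f_k|\le\gamma_k)\le48U^3\lambda\,\gamma_k/\ip wv .
\]
Thus $s:=\ip wv/\gamma_k$ lies in $[1,96U^3]$. Since $\ip{\bar u}v=1$, the variable $t$ measures position along each line parallel to $v$. On each such line, $h_k=\clip(s(t-a))$ for some $a$. Averaging Lemma~\ref{lem:line} over the lines gives $D=O(\kappa/\Lambda)$. \qed
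\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:line}}

For $0<a\le1$, define
\[
I(a)=\int_0^a\min\{(a-r)\psi(r),M\}\,dr-U\int_0^1\bigl((a+r)\psi(r)-M\bigr)_+\,dr .
\]
The following estimate is where the exact form of the weights matters.

\begin{lemma}\label{lem:I}
We have $I(a)\ge0$ for $0<a\le1$, and $I(a)\ge a\Lambda/15$ for $\theta\le a\le1$.
\end{lemma}

\begin{proof}
Let $\rho\in(0,a)$ solve $a\psi_0(\rho)=M/2$. It exists because $a\psi_0(a)\le1$ and $\psi_0(r)\to\infty$ as $r\to0$. If $\max\{r,\kappa\}\ge\rho$, then
\begin{equation}\label{eq:cap}
(a+r)\psi(r)\le M/2+1\le M .
\end{equation}

Suppose first that $\rho\le\kappa$. By \eqref{eq:cap}, $I(a)=\int_0^a(a-r)\psi(r)\,dr\ge0$. If $a\ge\theta$, then
\[
I(a)\ge\omega(\kappa)\int_\kappa^a\frac{a-r}r\,dr\ge a\,\omega(\kappa)\Bigl(\frac{\varphi(\kappa)}2-1\Bigr)\ge a\,\omega(\kappa)\,\frac{\varphi(\kappa)+1}{10}\ge\frac{a\Lambda}{15},
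\]
where we used $\varphi\ge4\beta$ and $\beta\ge\ln2$.

Now suppose that $\rho>\kappa$. Restricting the first integral to $[\rho,a]$ bounds it below by $a(\Phi(a)-\Phi(\rho)-\omega(a))$. The second integrand vanishes for $r\ge\rho$, and is at most $a\psi(r)$ for $r<\rho$. So the second integral is at most $a(\Phi(\rho)-\Lambda+\omega(\kappa))$. Since $1+U=e^\beta$,
\[
I(a)/a\ge\bigl[\Phi(a)-\omega(a)-e^\beta\Phi(\rho)\bigr]+U\bigl(\Lambda-\omega(\kappa)\bigr).
\]
The last term is at least $3\Lambda/4$, because $\varphi\ge4\beta$. It remains to show that the bracket is nonnegative.

Write $\phi=\varphi(a)$ and $\Delta=\varphi(\rho)-\beta-\phi$. The equation for $\rho$ says that $\ln(a/\rho)=\ln50+\varphi(\rho)$. Also $\varphi(\rho)^2-\phi^2=2\beta\ln(a/\rho)$. Therefore
\[
(\varphi(\rho)-\beta)^2=\phi^2+\beta^2+2\beta\ln50\ge\phi^2+7\beta\ge(\phi+3\beta/\phi)^2,
\]
where the last step uses $9\beta^2/\phi^2\le9/16\le\beta$. So $\Delta\ge3\beta/\phi$. The bracket, multiplied by $\beta e^{\phi+\Delta}$, equals
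\[
(\phi+1-\beta)e^\Delta-(\phi+\Delta+\beta+1)\ge\Delta(\phi-\beta)-2\beta\ge\tfrac94\beta-2\beta>0 .\qedhere
\]
\end{proof}

We now prove Lemma~\ref{lem:line}. By symmetry assume $a\ge0$. If $|h|\ge\min\{1,|t|\}$, then $|t|\psi(|h|)\le\max\{1,|t|\}$, and the second term of $H$ vanishes. This settles the case $a=0$. For $a>0$, it shows that $H=0$ when $t\le0$ or $t\ge a+1/s$. On the disagreement interval $0<t<a$, we have
\[
H=\min\{t\,\psi(|h|),M(1+t)\}\ge0.
\]
Let $p_0$ be the infimum of the density on $(a-1,a+1)$. Then $p_0\le\frac12$, and the density is at most $Up_0$ on this interval.

Suppose that $a\le1$. Substitute $t=a-r/s$ to the left of $a$ and $t=a+r/s$ to the right, so that $|h|=r$. We have $t\ge a-r$ on the left and $t\le a+r$ on the right. Hence
\[
\E H\ge p_0I(a)/s\ge0,\qquad\Pr(ht<0)\le Up_0a .
\]
If $a<\theta$, the disagreement is at most $U\theta$. Otherwise it is at most $(15Us/\Lambda)\,\E H$, by Lemma~\ref{lem:I}.

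Suppose that $a>1$. Use the same substitutions for $0<r<1$. Now $t\ge a(1-r)$ on the left, $t\le a(1+r)$ on the right, and $1+t\ge a$ on both sides. So this range contributes at least $p_0aI(1)/s$ to $\E H$. For $1<t<a-1$ we have $H=\psi(1)t\ge\psi(1)$. Hence
\[
\E H\ge\frac{p_0\Lambda}{15s}+\psi(1)\Pr(1<t<a-1).
\]
If $a\le3$, the density on $(0,a)$ is at most $U^2p_0$. If $a>3$, then $\Pr(0<t<1)\le U\Pr(1<t<2)$. In both cases,
\[
\Pr(ht<0)\le3U^2p_0+2U\Pr(1<t<a-1).
\]
Since $\psi(1)=e^{-4\beta}$ and $\Lambda=O(1)$, the lemma follows. \qed

\section{An $\opt^{1-o(1)}$ upper bound with pairwise comparisons}\label{sec:rank}

Now an input is a pair $x=(X,X')$ of independent, identically distributed items in $\R^d$. The label says which item is preferred, and it may depend arbitrarily on the pair. Scores have the form $f(x)=\ip w{X-X'}$, and $t=\ip{\bar u}{X-X'}$. Logistic regression on these scores is the Bradley--Terry estimator.

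\begin{theorem}\label{thm:rank}
Suppose that $\ip{\bar u}X$ is supported on an interval, and has a density with values in $[1/U,U]$ there. Given $U$ and $\kappa\in(0,1/e)$ with $\opt\le\kappa$, there is an algorithm that uses $\mathrm{poly}(d,1/\kappa)$ samples and arithmetic operations. With probability at least $0.9$, it outputs a linear score with risk
\[
O\Bigl(\kappa\exp\sqrt{2\ln(384U^2)\ln(1/\kappa)}\Bigr).
\]
\end{theorem}

The algorithm is that of Section~\ref{sec:ub} with $\beta=\ln(384U^2)$, where the normalized score is the difference between the current \emph{ranks} of the two items. Ranks are uniformly distributed whatever the features are, and this takes the place of the smooth direction.

\begin{lemma}\label{lem:rank}
Let $R,S$ be uniform on $[0,1]$ and arbitrarily coupled, and let $(R',S')$ be an independent copy. Put $r=|R-R'|$ and $\tau=|S-S'|$, and let $V$ be the event $(R-R')(S-S')<0$. Suppose that $t$ has the sign of $S-S'$ and that $\tau/U\le|t|\le U\tau$. With $\beta=\ln(384U^2)$ and $M=16U$,
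\[
\Pr(V)\le2\kappa+\frac{48U}{\omega(\kappa)}\bigl(\E H(R-R',t)+2\kappa\bigr).
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:rank}}

Attach an independent uniform number to each item. Order the items by the current score $\ip wX$, breaking ties by these numbers. Let $R$ be the population rank of an item, that is, the probability that a random item comes no later. It is uniform on $[0,1]$. Let $\hat R$ be the empirical rank among the $2n$ sampled items, and take $h_k=\hat R-\hat R'$. Then $h_kf_k\ge0$.

The initial and final segments of all such orders are Boolean combinations of at most three halfspaces, so they have VC dimension $O(d)$. Each $\hat R$ is an average of their indicators, so $\Rad_n(\cH)=O(\sqrt{d/n})$. Moreover, with probability at least $0.99$, we have $|\hat R-R|\le\kappa^4$ for all orders and all items.

Let $S$ be the population rank under $\bar u$. The density bounds give $\tau/U\le|t|\le U\tau\le U$, so $L=O(\kappa)$. Lemma~\ref{lem:perceptron} gives an iterate with $G(h_k)\le O(\kappa)$. Since $\psi$ is $\kappa^{-3}$-Lipschitz, also $G(R-R')\le O(\kappa)$. Lemmas~\ref{lem:labels} and~\ref{lem:rank} then give $\Pr(V)=O(\kappa/\omega(\kappa))$. A tied pair is inverted with probability $\frac12$, so $\risk(f_k)\le\opt+2\Pr(V)$. \qed

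\subsection{Proof of Lemma~\ref{lem:rank}}

For $0<\ell\le1$, let $\sigma(\ell)=\E[\tau\one_V\one\{r\le\ell\}]/\ell$. Let $\cS$ be the set of powers of two in $[\kappa,1]$, and put $Q=\sum_{\ell\in\cS}\omega(\ell)\sigma(\ell)$. We prove two inequalities for $\sigma$, and then compare both $\E H$ and $\Pr(V)$ with $Q$.

The function
\[
\chi(R)=\E[\sign(R-R')\one\{r\le\ell\}\mid R]=\min\{R,\ell\}-\min\{1-R,\ell\}
\]
is nondecreasing. By the rearrangement inequality, $\E[S\chi(R)]\le\E[R\chi(R)]$. Since $r$ and $\tau$ have the same law, this gives
\[
\E[\tau\one\{r\le\ell\}]-2\ell\sigma(\ell)=2\E[S\chi(R)]\le\E[r\one\{r\le\ell\}]=\E[\tau\one\{\tau\le\ell\}].
\]
Using $\Pr(r\le\ell)=\Pr(\tau\le\ell)$, we can rewrite this as
\begin{equation}\label{eq:rearr}
\E[(\tau-\ell)_+\one\{r\le\ell\}]+\E[(\ell-\tau)_+\one\{r>\ell\}]\le2\ell\sigma(\ell).
\end{equation}

Next let $\rho\le\ell/2$, and take a third independent copy $(R'',S'')$. When $r\le\rho$, the conditional probability that $R''$ is within $\ell$ of both $R$ and $R'$ is at least $\ell/2$. Also $(\tau-2\ell)_+\le(|S-S''|-\ell)_++(|S'-S''|-\ell)_+$. By symmetry, the bound $\Pr(r\le\rho\mid R)\le2\rho$, and \eqref{eq:rearr},
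\begin{equation}\label{eq:transfer}
\E[(\tau-2\ell)_+\one\{r\le\rho\}]\le\frac4\ell\cdot2\rho\cdot\E[(\tau-\ell)_+\one\{r\le\ell\}]\le16\rho\,\sigma(\ell).
\end{equation}

\paragraph{The first term of $H$.}
By \eqref{eq:slow}, $\psi_0(\ell/2)/\psi_0(\ell)\in[2^{3/4},2]$. Hence $\sum_{\ell\in\cS,\,\ell\ge r}\psi_0(\ell)\le3\psi_0(\max\{r,\kappa\})$. Further, $\psi(r)=\psi_0(\max\{r,\kappa\})$ unless $r<\kappa^2$, an event of probability at most $2\kappa^2$. Therefore
\[
\E[|t|\psi(r)\one_V]\ge\frac Q{3U}-2\kappa .
\]

\paragraph{The second term of $H$.}
If $\rho$ is the smallest element of $\cS$ with $\rho\ge r$, then $\psi(r)\le2\psi_0(\rho)$. So
\[
\E\bigl(|t|\psi(r)-M\bigr)_+\le\sum_{\rho\in\cS}2U\psi_0(\rho)\,\E\Bigl[\Bigl(\tau-\frac8{\psi_0(\rho)}\Bigr)_+\one\{r\le\rho\}\Bigr].
\]
Let $\ell(\rho)$ be the power of two in $(2/\psi_0(\rho),4/\psi_0(\rho)]$. It exceeds $2\rho$. If $\ell(\rho)>1$, the summand is zero. Otherwise $\ell(\rho)\in\cS$, and \eqref{eq:transfer} bounds the summand by $32U\omega(\rho)\sigma(\ell(\rho))$. In this case
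\[
\varphi(\rho)^2-\varphi(\ell(\rho))^2=2\beta\ln\frac{\ell(\rho)}\rho\ge2\beta\varphi(\rho).
\]
It follows that $\varphi(\rho)-\varphi(\ell(\rho))\ge\beta$, that is, $\omega(\rho)\le e^{-\beta}\omega(\ell(\rho))$. The map $\rho\mapsto\ell(\rho)$ is at most two-to-one, because quadrupling $\rho$ more than doubles $1/\psi_0(\rho)$. So the sum is at most $64Ue^{-\beta}Q=Q/(6U)$. Combining the two terms gives
\begin{equation}\label{eq:HQ}
\E H(R-R',t)\ge\frac Q{6U}-2\kappa .
\end{equation}

\paragraph{Counting inversions.}
Fix $\ell\in\cS$ with $\ell<1$, and consider the inversions with $\ell<r\le2\ell$. Those with $\tau\le\ell/2$ have probability at most $4\sigma(\ell)$, by \eqref{eq:rearr}. Those with $\tau>\ell/2$ have probability at most $4\sigma(2\ell)$, by the definition of $\sigma$. Summing over $\ell$, and adding $\Pr(r\le\kappa)\le2\kappa$, gives
\[
\Pr(V)\le2\kappa+8\sum_{\ell\in\cS}\sigma(\ell)\le2\kappa+\frac{8Q}{\omega(\kappa)} .
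\]
Together with \eqref{eq:HQ}, this proves the lemma. \qed

\section{Open problems}

Theorem~\ref{thm:lb} concerns classes given by an oracle. Can a polynomial-time algorithm that inspects the features directly attain risk $O(L)+\epsilon$ under Assumption~\ref{as:v}? Can such an algorithm improve on the exponent $1/2$ under a soft margin alone?

It would also be useful to extend Theorem~\ref{thm:rank} to every log-concave law of the best score. Finally, we did not optimize the polynomials in our bounds, and we do not know whether about $d/\kappa$ samples suffice.

\appendix

\section{Technical lemmas}\label{app:tech}

We use the following standard facts \citep{lt,vershynin}.
\begin{enumerate}
\item \emph{Symmetrization.} The expected supremum over a class of the absolute difference between empirical and true means is at most $2\Rad_n$.
\item \emph{Contraction.} Composing a class with $A$-Lipschitz maps that vanish at zero multiplies $\Rad_n$ by at most $2A$. The maps may depend on the example.
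\item Indicators of a family of sets of VC dimension $d$ have $\Rad_n=O(\sqrt{d/n})$. A set of $K$ functions bounded by $1$ has $\Rad_n=O(\sqrt{\ln(2K)/n})$. Taking averages of the functions in a class does not increase $\Rad_n$.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:perceptron}]
Let $\|f\|_n^2=\frac1n\sum_if(x_i)^2$, and let $\hat G$ be the empirical version of $G$. A least-squares fit is a projection, in this norm, onto a convex set containing $\bar f$. So $\|f_0-\bar f\|_n^2\le\|\bar f\|_n^2$. By Markov's inequality, this is at most $100B^2$ with probability at least $0.99$.

If $c_i\ne0$, then $y_ih_k(x_i)<0$, and hence $c_if_k(x_i)\le0$. Also $|c_i|\le1/\kappa$. Therefore
\[
\|f_{k+1}-\bar f\|_n^2\le\|f_k+\eta c-\bar f\|_n^2\le\|f_k-\bar f\|_n^2-2\eta\,\hat G(h_k)+\eta^2/\kappa^2 .
\]
Summing over $k$ gives
\[
\min_{k<T}\hat G(h_k)\le\frac{100B^2}{2\eta T}+\frac\eta{2\kappa^2}\le\kappa .
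\]

It remains to compare $G$ with $\hat G$. The examples with $|t|>B^2/\kappa^2$ contribute at most
\[
\frac2\kappa\,\E\bigl[|t|\one\{|t|>B^2/\kappa^2\}\bigr]\le2\kappa
\]
to $\E\sup_{h\in\cH}|G(h)-\hat G(h)|$. On the other examples, the map $h\mapsto yt\,\psi(-yh)$ vanishes at zero and is $B^2\kappa^{-5}$-Lipschitz. By symmetrization and contraction, they contribute $O(B^2\kappa^{-5}\sqrt{d/n})=O(\kappa)$. By Markov's inequality, the supremum is $O(\kappa)$ with probability at least $0.99$. Neither event depends on the rule used in step 1.
\end{proof}

\section{Omitted proofs from Section~\ref{sec:ub}}\label{app:scale}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
Write $x=z+tv$ with $\ip{\bar u}z=0$, so that $z$ indexes the lines parallel to $v$. Given $z$, let $p_z$ be the density of $t$, let $m_z=\Pr(|t|\le1\mid z)$, and let $D_z$ be the conditional disagreement of $f$ with $\bar f$. Regularity gives
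\[
\frac{m_z}{2U}\le p_z\le\frac{Um_z}2\qquad\text{on }[-1,1],
\]
which proves the first claim.

If $\ip wv\le0$, then on each line $\sign f$ disagrees with $\sign t$ on all of $(-1,0)$ or on all of $(0,1)$. This would give $D(f)\ge m/(2U)$, contrary to the hypothesis. So $\ip wv>0$, and after rescaling we may write $f=t-a(z)$.

If $|a(z)|\le1$, the interval $[a(z)-\gamma,a(z)+\gamma]$ meets $[-1,1]$ in length at least $\gamma$, and it lies within distance $2$ of the origin. Hence
\[
\frac{\gamma m_z}{2U}\le\Pr(|f|\le\gamma\mid z)\le U^2\gamma m_z .
\]
If $|a(z)|>1$, the disagreement interval contains a unit interval ending at $0$ and a unit interval ending at $a(z)$. Hence
\[
D_z\ge\frac{m_z}{2U}\qquad\text{and}\qquad\Pr(|f|\le\gamma\mid z)\le2U\gamma D_z .
\]
In particular, $\E[m_z\one\{|a(z)|>1\}]\le2UD(f)\le m/2$. Averaging over $z$ gives
\[
\frac{\gamma m}{4U}\le\Pr(|f|\le\gamma)\le U^2\gamma m+2U\gamma D(f)\le2U^2\gamma m .\qedhere
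\]
\end{proof}

\end{document}
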